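# THE CONTROL CONDITION FOR STRICTLY ASYMPTOTICALLY PSEUDOCONTRACTIVE MAPPINGS IN HILBERT SPACES IS OF OPTIMAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Mann iteration and its cyclic version are known to converge weakly for $k$-strictly asymptotically pseudocontractive mappings, under standard hypotheses, when $k+\epsilon<\alpha_n<1-\epsilon$. We show that the lower bound $k$ is optimal up to an absolute factor, even for one mapping. For each $k\in(0,1)$ we construct a self-mapping of $\ell^2$ whose iterates are all $k$-strict pseudocontractions and converge pointwise to its only fixed point. Nevertheless, its modified Mann iteration is unbounded for a control sequence with the two values $10^{-14}k$ and $1-\epsilon$. For two or more mappings the bound $k$ is exact, already on a compact interval.

**Keywords:** strictly asymptotically pseudocontractive mapping, modified Mann iteration, cyclic algorithm, control sequence, counterexample.

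**Mathematics Subject Classification:** 47H09, 47H10.

## 1. INTRODUCTION AND PRELIMINARIES

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $0<k<1$, and $L=(1+k)/(1-k)$. We deal with two classes of mappings $T\colon C\to C$.

(1) $T$ is a *$k$-strict pseudocontraction* if, for all $x,y\in C$,
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(x-Tx)-(y-Ty)\|^2. \tag{1.1}$$
Equivalently, $kI+(1-k)T$ is nonexpansive. Such a $T$ is $L$-Lipschitzian, and $I-T$ is demiclosed at zero.

(2) $T$ is *$k$-strictly asymptotically pseudocontractive* if there are $r_n\ge0$ with $r_n\to0$ such that, for all $x,y\in C$ and $n\ge1$,
$$\|T^nx-T^ny\|^2\le(1+r_n)^2\|x-y\|^2+k\|(x-T^nx)-(y-T^ny)\|^2. \tag{1.2}$$

For the first class, weak convergence of Mann's iteration is due to Marino and Xu [6], and that of the cyclic algorithm to Acedo and Xu [1]. For the second class, Kim and Xu [5] proved weak convergence of Schu's modified Mann iteration [10]. This is the case $N=1$ of the scheme
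$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_i^sx_n,\qquad n=sN+i,\quad 0\le i<N. \tag{1.3}$$
Saluja obtained the following result; see also Qin, Cho, Kang and Shang [8].

**Theorem 1.1** ([9]). *Let $T_0,\dots,T_{N-1}\colon C\to C$ satisfy (1.2) with $\sum r_n<\infty$. Suppose that they have a common fixed point and that each $I-T_i$ is demiclosed at zero. If*
$$k+\epsilon<\alpha_n<1-\epsilon\quad\text{for some }\epsilon>0\text{ and all }n, \tag{1.4}$$
*then (1.3) converges weakly to a common fixed point. The convergence is strong if $C$ is compact or some $T_i$ is semi-compact.*

For the ordinary Mann iteration, $T=-LI$ shows that the lower bound $k$ is needed; the linear case is studied in [2]. This example does not satisfy (1.2), because its powers are unbounded. In fact, no linear mapping satisfying (1.2) has an unbounded modified Mann sequence, since $x_n$ is then a convex combination of the points $T^mx_0$. The cited convergence theorems, and their Banach space extension in [11], do not settle whether a bound of order $k$ is needed for one mapping.

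The aim of this paper is to show that it is needed when the control sequence may vary, as in (1.4). The construction borrows a classical idea: many small rotations separated by projections lose almost no norm. This is the mechanism of the quantum Zeno effect [7], and it also underlies Hundal's example [4]. The mappings $Q_l$ below come from the contraction of Hellinger distance under averaging. We also use Hoeffding's inequality [3]: a binomial variable with $i$ trials deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/i}$.

Three lemmas are required. For a family of vectors $x=(x_\tau)$, write $\|x\|_D^2=\sum_{\tau\in D}\|x_\tau\|^2$.

**Lemma 1.2.** *Let $Z,V\subset\mathbb Z$ be finite and let $E$ be a Hilbert space. For $x\in\ell^2(Z;E)$ put*
$$\psi_\tau(x)=\min\Big\{1,\Big(2-4\frac{\|x\|_{Z\setminus(\tau+V)}}{\|x\|}\Big)_+\Big\},\qquad \Phi(x)_\tau=\psi_\tau(x)x_\tau,$$
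*with $\psi_\tau(0)=0$. Then:*

(i) *$\Phi$ is $9$-Lipschitzian;*

(ii) *$\Phi(x)$ is supported in a translate of $V-V$;*

(iii) *if $\|x\|_{Z\setminus(\tau+V)}\le\eta$ for all $\tau\in D\subset Z$, then $\|x-\Phi(x)\|_D\le4\eta$.*

*Proof.* For $x,y\neq0$ we have $|\psi_\tau(x)-\psi_\tau(y)|\le4\big\|x/\|x\|-y/\|y\|\big\|\le8\|x-y\|/\|y\|$. Together with $0\le\psi_\tau\le1$, this gives (i). If $\psi_\tau(x)>0$, then $\tau+V$ carries more than three quarters of $\|x\|^2$. Any two such sets intersect, which gives (ii). If $\psi_\tau(x)<1$ for some $\tau\in D$, then $\|x\|\le4\eta$, which gives (iii). □

**Lemma 1.3.** *Let $m,R\ge1$ be integers. Suppose that $\Omega\subset\mathbb Z$ meets each residue class modulo $m$ in at most $M$ points, and put $D=\{\tau-im:\tau\in\Omega,\ 0\le i<R\}$. For all numbers $v_\tau\ge0$,*
$$\sum_{\Omega}v_\tau^2\le\frac{2M}{R}\sum_Dv_\tau^2+2RM\sum_D(v_\tau-v_{\tau-m})_+^2 .$$

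*Proof.* For $0\le i<R$ we have $v_\tau\le v_{\tau-im}+\sum_{j=0}^{R-1}(v_{\tau-jm}-v_{\tau-(j+1)m})_+$. Square, apply the Cauchy–Schwarz inequality, average over $i$, and sum over $\Omega$. □

Let $G_0\subset G_1\subset\cdots$ be subgroups of a finite abelian group $G$. On the real space $\ell^2(G)$ define
$$(Q_ly)(g)=\Big(\frac1{|G_l|}\sum_{g'\in G_l}y(g+g')^2\Big)^{1/2}.$$
Let $\xi_l$ be the indicator of $G_l$, normalized to have norm one. Fix integers $0\le l_0\le l_1\le\cdots$ and $B\ge2$, and put $\vartheta=\pi/(2B)$. Let $\Theta_j$ be the rotation of $\mathbb R^2$ through $\vartheta$, preceded by the projection $(y,z)\mapsto(y,0)$ when $B\mid j$.

For $j\ge1$, define $J_j$ on $E=\ell^2(G)\oplus\ell^2(G)$ by three successive operations: apply $Q_{l_j}$ to the second component, apply $\Theta_j$ pointwise, and apply $Q_{l_{j+1}}$ to the first component.

Put $\theta_j=(1+(j\bmod B))\vartheta$. Let $K_{j,t}$ consist of the pairs $(y,z)$ of nonnegative functions such that

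- $y$ is $G_{l_{j+1}}$-invariant and supported in $G_{\max(t,l_{j+1})}$;
- $z$ is $G_{l_j}$-invariant and supported in $G_{\max(t,l_j)}$;
- $(\cos\theta_j)\,Q_{l_{j+1}}z\le(\sin\theta_j)\,y$.

This is a convex cone. It increases with $t$ and is invariant under translation by $G_t$.

**Lemma 1.4.** *Each $J_j$ is nonexpansive, is positively homogeneous, and commutes with translations. Moreover, $J_jK_{j-1,t}\subset K_{j,t}$, and*
$$J_{iB+B}\cdots J_{iB+1}J_{iB}=0\qquad(i\ge1). \tag{1.5}$$

*Proof.* The first three properties hold for $Q_l$ and $\Theta_j$.

Take a pair in $K_{j-1,t}$. After the first operation, both components are $G_{l_j}$-invariant and supported in $G_{\max(t,l_j)}$, and at each point they form a vector with polar angle in $[0,\theta_{j-1}]$. After $\Theta_j$ the angle lies in $[0,\theta_j]$. Applying $Q_{l_{j+1}}$, which preserves the order of nonnegative functions, gives the inclusion.

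In (1.5), induction on $s=1,\dots,B$ shows that $\Theta_{iB+s}$ is applied to a pair of the form $(u\cos s\vartheta,\,u\sin s\vartheta)$. For $s=B$ the first component is zero and the projection removes the second. □

## 2. MAIN RESULTS

**Theorem 2.1.** *Let $0<k<1$ and $0<\alpha\le10^{-14}k$. There is a mapping $T\colon\ell^2\to\ell^2$ with the following properties.*

(i) *Every iterate of $T$ is a $k$-strict pseudocontraction, so (1.2) holds with $r_n=0$.*

(ii) *$T0=0$, and $\|T^nx\|\to0$ for every $x$.*

(iii) *There is $x_0$ such that, for every sufficiently small $\epsilon>0$, the sequence*
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T^nx_n$$
*is unbounded for a suitable choice of $\alpha_n\in\{\alpha,1-\epsilon\}$.*

*Proof.* The mapping will shift vectors along finite chains and slightly amplify those that are concentrated. Identity (1.5) stops this gain from accumulating in the powers of $T$. Mann averaging, however, removes the second component between successive rotations, so a Mann sequence can traverse a whole chain. At the end of the chain it starts the next one with twice the amplitude.

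**Step 1. The chains.** Put $\beta=1-\alpha$ and $\kappa=10^{-11}$. Let $h$ be a multiple of $20$, sufficiently large in terms of $k$ and $\alpha$, and set
$$B=h^4,\quad \ell=h^6,\quad S=h^{13},\quad \lambda=\kappa k/\ell^2,\quad \gamma=e^{2\lambda},\quad \eta=e^{-h^2/3}.$$
In Lemma 1.4 take $G=\mathbb Z/4^S\mathbb Z$, let $G_l$ have order $2^{\min(l,2S)}$, and put $l_j=\lfloor(j+\frac12)\ell/\beta\rfloor$.

Choose positive integers
$$m_{0,1}<\dots<m_{0,S+1}<m_{1,1}<\dots<m_{1,S+1}<W,$$
each more than $8S$ times its predecessor, so that $m_{i,t}$ generates $G_t$ modulo $4^S$, and $4^S\mid W$. These integers are *independent*, in the sense that they satisfy no nontrivial integer relation with coefficients of modulus at most $4S$.

For $c=0,1,\dots$ put $p_c=16W^2+cW$. Fix $c$ and write $p=p_c$, $m_t=m_{c\bmod2,\,t}$ and $\nu=\lambda/p$. All estimates below are uniform in $c$.

Chain $c$ has *sites* $-p\le\tau<(S+1)p$, each carrying a vector of $E$. *Cell* $a$ consists of the sites $ap\le\tau<(a+1)p$, and *stage* $j$ of the cells $j\ell\le a<(j+1)\ell$. Let $Z$ be the union of the cells $S/20\le a<4S/5$, and $Z'$ the union of the cells $1\le a<4S/5$. Apply Lemma 1.2 to $x|_Z$ with
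$$V=\{ap+b:\ |a|\le3\ell,\ |b|\le W\},$$
and put $\psi_\tau=0$ outside $Z$. Define multipliers $\mu_\tau(x)=1-\nu+2\nu\psi_\tau(x)$ on $Z'$, and $\mu_\tau=1$ elsewhere.

Let $U$ move each vector one site forward and translate it by $1\in G$. The first site receives $0$, and the vector at the last site is discarded. Define $A$ by multiplying by the $\mu_\tau(x)$, applying $U$, and then applying $J_j$ at each site $j\ell p$, $j\ge1$. The mapping $A$ is positively homogeneous.

The sites from $iB\ell p$ to $(i+1)B\ell p$, where $i\ge1$, form a *wall*. By (1.5), a vector carried across an entire wall by iterates of $A$ becomes zero, whatever the multipliers are.

Put
$$Y=\Big\{\sum_{t\le S}i_tm_t:0\le i_t<S\Big\},\qquad Y^+=\Big\{\sum_{t\le S}i_tm_t:0\le i_t\le S\Big\}\subset[0,W].$$
By independence, $|Y^+|\le e|Y|$. An arithmetic progression in $Y^+$ lifts to a progression of coefficient vectors, so it has at most $S+1$ terms. Let $\Psi=\Psi_c$ be the unit vector equal to $|Y|^{-1/2}(\xi_{l_1},0)$ on $Y$ and to zero elsewhere.

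**Step 2. Amplification.** Define
$$w_0=\Psi,\qquad w_t=\alpha w_{t-1}+\beta A^{p+m_t}w_{t-1}\quad(1\le t\le S),$$
and let $X_t(a)$ be the norm of $w_t$ on cell $a$. We claim that
$$X_S(a_0)\ge e^{\kappa kh/7}\quad\text{for some }a_0\text{ with }|a_0-\beta S|\le\ell. \tag{2.1}$$

We have $\|w_t\|\le\gamma^t\le e^h$, and $w_t$ is supported in $p\mathbb Z+Y^+$. By Lemma 1.4 its values in stage $j$ belong to $K_{j,t}$. We first prove three estimates.

(a) *If $a\le\beta t-2\ell$, then $X_t(a)\le\eta$.*

Every stage $j$ up to that of $a$ satisfies $l_{j+1}\le t-\ell/2$. In each of the last $\ell/2$ steps $s$, the two vectors averaged at a site of these stages are therefore supported in $G_{s-1}$ and $m_s+G_{s-1}$. They are orthogonal. Thus $\max_{a'\le a}X_s(a')$ is multiplied by at most $\gamma\sqrt{\alpha^2+\beta^2}$ in each such step, and $X_t(a)\le e^h(\alpha^2+\beta^2)^{\ell/4}\le\eta$.

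(b) *If $a$ is the last cell of a stage $j$ and $|a-\beta t|\le\ell/4$, then the second component of $w_t$ has norm at most $\eta$ on cell $a$.*

Here $t-l_j\ge\ell/5$, and tracing cell $a$ back through $\ell/5$ steps does not leave stage $j$. The argument for (a), applied to the second component, gives the bound $e^h(\alpha^2+\beta^2)^{\ell/10}\le\eta$.

(c) *If $a\ge\beta t+2\ell$, then $X_t(a)\le\eta$.*

Suppose that $a'\ge\beta s+\ell$. The stages $j$ containing $a'$ and $a'-1$ satisfy $l_j\ge s$. Up to time $s$, the two components there are nonnegative multiples of $\xi_{l_{j+1}}$ and $\xi_{l_j}$. Translation by $m_s$ fixes them, and $J_j$ acts on the coefficients as $\Theta_j$. Regarding the content $w_s(a')$ of a cell as an element of $\ell^2(Y^+)\otimes\mathbb R^2$, we obtain
$$w_s(a')=\alpha w_{s-1}(a')+\beta(D_{s,a'}\otimes\Theta)\,w_{s-1}(a'-1).$$
Here $D_{s,a'}$ is a weighted shift of norm at most $\gamma$, formed from the actual multipliers. Also $\Theta=\Theta_j$ if $a'=j\ell$, and $\Theta=I$ otherwise.

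Iterating expresses $w_t(a)$ as an expectation over a backward random walk, which moves down one cell with probability $\beta$. Follow the walk for $4B\ell$ steps or until time $0$, and stop it early if it deviates from its mean by more than $\ell$.

A walk that is not stopped early either ends at time $0$ in an empty cell or crosses a wall. In the latter case its contribution contains $\Theta_{iB+B}\cdots\Theta_{iB}=0$. By Hoeffding's inequality, the other walks have probability at most $8B\ell e^{-h^2/2}$, and each contributes a vector of norm at most $e^h$. This proves (c).

Now let $P_t(a)$ be $|Y^+|^{-1/2}$ times the sum, over cell $a$, of the norms of the first components of $w_t$. Then $P_t(a)\le X_t(a)$ and $P_0(0)\ge e^{-1/2}$. Put $\gamma_t=1+\lambda$ if all cells within distance $\ell$ of $\beta t$ lie in $Z$, and $\gamma_t=1-2\lambda$ otherwise. Put $\chi_a=\cos\vartheta$ if $\ell\mid a$, and $\chi_a=1$ otherwise. For $|a-\beta t|\le\ell/5$ we have
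$$P_{t+1}(a)\ge\alpha P_t(a)+\beta\gamma_t\chi_aP_t(a-1)-3\eta. \tag{2.2}$$

To verify this, note that the first components being averaged are nonnegative multiples of the same $\xi_l$, so their norms add. At a stage boundary, the second component causes an error of at most $\gamma\eta$, by (b). The product of the multipliers is always at least $(1-\nu)^{2p}\ge1-2\lambda$.

If $\gamma_t=1+\lambda$, follow the content of cell $a-1$ through the applications of $A$. By (a) and (c), Lemma 1.2(iii) applies on its support with $\gamma\sqrt{S+1}\,\eta$ in place of $\eta$. Replacing all its multipliers by $1+\nu$ therefore causes a total error of at most $16\lambda\gamma^2\sqrt{S+1}\,\eta\le\eta$. Since $(1+\nu)^p\ge1+\lambda$, (2.2) follows.

Put $\omega=3\pi/\ell$ and write $\alpha+\beta e^{i\omega}=\rho e^{i\omega\beta'}$. Then $\rho\ge1-90\alpha/\ell^2$ and $\beta'=\beta+O(\ell^{-2})$, so $|\beta'-\beta|S=O(h)$. Let $\varphi(u)=\cos\omega u$ for $|u|\le\ell/6$, and $\varphi(u)=0$ otherwise. Taking real parts gives
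$$\alpha\varphi(u-\beta')+\beta\varphi(u+1-\beta')\ge\rho\varphi(u).$$
Define
$$\Sigma_t=\sum_{a\ge0}\varphi(a-\beta't)(\cos\vartheta)^{-\lfloor a/\ell\rfloor}P_t(a).$$
The powers of $\cos\vartheta$ lie in $[1,2]$, since $\vartheta^2S/\ell=O(1/h)$. Hence (2.2) yields $\Sigma_{t+1}\ge\rho\gamma_t\Sigma_t-6\ell\eta$. At least $3S/4-3\ell$ of the $\gamma_t$ equal $1+\lambda$. Therefore, as $h\to\infty$,
$$\prod_{t<S}\rho\gamma_t\ge\exp\big(\kappa kh/4-90\alpha h-o(1)\big)\ge\exp\big(0.16\,\kappa kh-o(1)\big).$$
The accumulated error is at most $6S\ell\eta e^h=o(1)$. The sum $\Sigma_S$ has at most $\ell$ nonzero terms, so (2.1) follows.

**Step 3. The end of a chain.** Put $\sigma=\alpha/4$ and $\delta=(S+2)^{-2}$. Choose $(t_*,a_*)$ to maximize $X_t(a)e^{\sigma a-t/S}$ over $0\le t\le S$ and $0\le a\le a_0$. Let $f$ be the restriction of $w_{t_*}$ to cell $a_*$, and put $X_*=\|f\|$. Comparison with $(S,a_0)$ gives
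$$e^h\ge X_*\ge\exp\big(\kappa kh/7-1+\sigma(a_0-a_*)\big).$$
Thus $\delta X_*\ge10$ and $t_*\ge a_*\ge9S/10$. Maximality also gives
$$X_t(a_*)\le(1-2\delta)X_*\quad(t<t_*),\qquad X_{t_*}(a)\le X_*e^{\sigma(a_*-a)}\quad(a\le a_*). \tag{2.3}$$

Delete all cells after $a_*$. The multipliers depend only on $x|_Z$, so $w_t$ is unchanged on the remaining cells. Put
$$\phi_c=U^{p/2}f/X_*,\qquad b_c=2^c(1-\delta)X_*.$$
The unit vector $\phi_c$ is nonnegative and supported in the second half of the last cell. The adjacency matrix of a path with at most $S+1$ vertices has norm at most $2\cos(\pi/(S+2))$. The bound on progressions in $Y^+$ therefore implies
$$\langle U^if,\phi_c\rangle\le X_*\cos\frac{\pi}{S+2}\le(1-2\delta)X_*\qquad(i\ne p/2). \tag{2.4}$$

**Step 4. The mapping.** Let $H\cong\ell^2$ be the Hilbert sum of the shortened chains, and write $x=(x^c)$. Put $j_c=p_c/2+m_{c\bmod2,\,S+1}-1$. Let $\Psi'_{c+1}$ be the nonnegative unit vector, supported on negative sites of chain $c+1$, for which $U^{j_c}\Psi'_{c+1}=\Psi_{c+1}$.

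Define $T$ by performing the following operations in order, on all chains.

1. Multiply by the $\mu_\tau$.
2. Compute $d_c=(\langle x^c,\phi_c\rangle-b_c)_+$ and subtract $d_c\phi_c$. Call $\zeta_c=\min\{d_c,2^{c+1}/\beta\}$ the *signal* of chain $c$.
3. Apply $U$ and the $J_j$, as in the definition of $A$.
4. At every scalar coordinate where $\Psi'_{c+1}$ has a value $v>0$, replace the current value $u$ by $(u^2+\zeta_c^2v^2)^{1/2}$.

Operations 2–4 together are nonexpansive. Indeed, $x^c-d_c\phi_c$ is the projection onto a half-space, so $x^c\mapsto(x^c-d_c\phi_c,\zeta_c)$ is nonexpansive by firm nonexpansiveness of projections. Operation 4 is nonexpansive jointly in the state and the signals. Clearly $T0=0$.

**Step 5. Proof of (i) and (ii).** Fix $m\ge1$. First consider a chain with $m>\ell^2p$. A vector that visits $Z$ during $m$ applications of $T$ also crosses a wall during those applications, within $3B\ell$ cells of its visit. It is therefore zero at time $m$, or on reaching the last cell if that happens earlier. Consequently, replacing $\psi$ by $0$ in all such chains changes neither the signals nor $T^m$. We make this replacement, after which operation 1 is nonexpansive on these chains.

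Let $u^t$, $0\le t\le m$, be the difference of the resulting orbits of two points $x,y$. Fix a chain with $m\le\ell^2p$, and put $v_t=\|u^t\|_{Z'}$. Let $g^t$ be the difference of the two values of $\Phi$ at time $t$, and let $\Omega_t$ be its support. Then $\|g^t\|\le9v_t$. On $Z'$, operation 1 replaces $u^t$ by $(1-\nu)u^t+2\nu g^t$. It increases the squared norm by at most
$$(-2\nu+325\nu^2)v_t^2+36\nu v_t\|u^t\|_{\Omega_t}\le\nu\big(648\|u^t\|_{\Omega_t}^2-v_t^2\big). \tag{2.5}$$

The set $V-V$ meets a residue class modulo $m$ in at most $13\ell(4W/m+1)$ points, and also in at most $13\ell p/m+1$ points. Use the first bound for $m\le p$ and the second for $p<m\le\ell^2p$. Since $p\ge16W^2$, Lemma 1.2(ii) shows that $\Omega_t$ meets each class in at most
$$M=52\ell\sqrt{p/m}$$
points. Take $R=\lceil3000M\rceil$ in Lemma 1.3. We have $Rm\le2\cdot10^5\ell^2p\le(S/20-1)p$, so $[\tau-m,\tau]\subset Z'$ for every $\tau\in D$.

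Follow the vectors that occupy sites $\tau$ and $\tau-m$ at time $t$. Since the $J_j$ are nonexpansive,
$$\|u^t_\tau\|\le\|u^0_{\tau-t}\|+2\nu\sum_{s<t}\|g^s_{\tau-t+s}\|,$$
$$\|u^m_{\tau-t}\|\le\|u^t_{\tau-m}\|+2\nu\sum_{t\le s<m}\|g^s_{\tau-m-t+s}\|.$$
Let $\Delta$ be the norm of $u^0-u^m$ on this chain. Adding these inequalities and using Minkowski's inequality, we get
$$\sum_{\tau\in D}\big(\|u^t_\tau\|-\|u^t_{\tau-m}\|\big)_+^2\le\Big(\Delta+18\nu\sum_{s<m}v_s\Big)^2\le2\Delta^2+648\nu^2m\sum_{s<m}v_s^2 .$$

Put $\Lambda=1296RM\nu m$. Then $\Lambda\le1296\cdot3001\cdot52^2\kappa k\le k/2$, and $\nu m\le\kappa$. By Lemma 1.3, the sum of (2.5) over $t<m$ is at most
$$2\Lambda\Delta^2+\Big(648\Lambda\nu m-\frac12\Big)\nu\sum_{s<m}v_s^2\le k\Delta^2 .$$
Summing over the chains gives $\|u^m\|^2\le\|u^0\|^2+k\|u^0-u^m\|^2$. This is (i).

For (ii), note that a chain receiving no signals becomes zero after finitely many applications of $T$. Its original content leaves, and the shifted corrections $-d_c\phi_c$ are nonpositive, so they cannot produce signals by themselves. If $x$ is supported in chains $0,\dots,c$, these become zero in turn. Chain $c+1$ never signals, because all its content must first cross a wall. Thus $T^nx=0$ eventually. Such $x$ are dense and all $T^n$ are $L$-Lipschitzian, so (ii) follows.

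**Step 6. An unbounded sequence with controls $\alpha$ and $1$.** With the notation belonging to chain $c$, call
$$p+m_1,\ \dots,\ p+m_{t_*},\ p+m_{S+1}$$
the *active indices of cycle $c$*. They lie between $p_c$ and $p_{c+1}$. Let $\bar x_0=\Psi_0$, and define $\bar x_n$ by the modified Mann iteration with control $\alpha$ at active indices and control $1$ elsewhere. We show by induction that
$$\bar x^c_{p_c}=2^c\Psi_c, \tag{2.6}$$
and that the only nonzero signal of chain $c$ during active steps occurs in the last step of cycle $c$.

Assume (2.6). The first $t_*$ steps of cycle $c$ produce $2^cw_1,\dots,2^cw_{t_*}$, with no signal by (2.3). In the last step, (2.4) shows that there is exactly one signal. It occurs in application number $p/2+1$ of $T$ and equals $2^{c+1}/\beta$. The remaining $j_c$ applications and the averaging give (2.6) for $c+1$.

Now follow chain $c$ through this last step and all of cycle $c+1$. Each step adds a new independent integer $m_{i,t}$ to the positions within the cells. The accumulated positions are less than $(S+3)W<p/2$. By independence, the two vectors being averaged have disjoint supports. The cell norms therefore satisfy
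$$X_{\rm new}(a)^2\le\alpha^2X(a)^2+\beta^2\gamma^2X(a-1)^2 .$$
Put $q^2=\alpha^2+\beta^2\gamma^2e^{2\sigma}$. For large $h$ we have $q^2\le1-\alpha/2$ and $q\le1-2\delta$. By (2.3), after $i\ge1$ such steps cell $a$ has norm at most $2^cq^iX_*e^{\sigma(a_*-a)}$. Hence chain $c$ sends no signal in cycle $c+1$. Its total norm is also multiplied by at most $q$ in each step, so
$$\|\bar x^c_{p_{c+2}}\|\le2^ce^hq^{S/2}\le2^{c-1}e^{-h}. \tag{2.7}$$

The induction is completed by the following observation.

(∗) *If chain $c$ has norm at most $2^ce^{-h}$ and receives no more signals, then it sends none and its norm stays at most $2^c$, for any later controls in $[0,1]$.*

Indeed, weight site $\tau$ by $(1+\nu)^{\tau_*-\tau}$, where $\tau_*$ is the last site. These weights lie in $[1,e^h]$. Until a signal is sent, neither $T$ nor averaging increases the weighted norm. The ordinary norm thus stays at most $2^c<b_c$, so no signal is ever sent.

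We record one more consequence. In every active step, each value $\langle\cdot,\phi_c\rangle$ computed in operation 2 is either at most $2^c(1-2\delta)X_*$ or equal to $2^cX_*$. Since $\delta X_*\ge10$, *an error of at most $2^c$ in this value does not change the signal*.

**Step 7. Proof of (iii).** Replace every control $1$ by $1-\epsilon$, and let $x_n$ be the resulting sequence, with $x_0=\Psi_0$. We claim that, for a constant $C_1$ independent of $c$ and all small $\epsilon$:

- (A) chain $c$ sends no signal in steps $n<p_c$ or $n\ge p_{c+2}$;
- (B) in active steps, all signals agree with those of $(\bar x_n)$;
- (C) $\|x_n^c-\bar x_n^c\|\le C_1\epsilon2^c$ for $n\le p_{c+2}$.

Take $C_1=2^{p_2+3}(1+L)(e^h+1)$ and require $C_1\epsilon\le e^{-h}/2$. We argue by induction on $n$.

By (A), a chain $c\ge1$ is zero until time $p_{c-1}$. Thus at most $p_2$ steps contribute to the error in (C). For $n<p_{c+2}$, only chains $0,\dots,c+2$ can be nonzero, and (C) and (∗) give $\|x_n\|\le8(e^h+1)2^c$. An inactive step adds at most $\epsilon(1+L)\|x_n\|$ to the error. In an active step the incoming signals agree, so the error is multiplied by at most $(1+18\nu)^{2p_c}\le2$. This gives (C).

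The same bound holds during the individual applications of $T$ in an active step. The last sentence of Step 6 therefore gives (B), one application at a time.

In a step $n<p_c$, the last cell of chain $c$ receives vectors only from the last two cells. There $\bar x_n$ vanishes, so (C) rules out a signal. For $n\ge p_{c+2}$, combine (2.7), (C) and (∗). This gives (A).

Finally, (2.6) and (C) imply $\|x_{p_c}\|\ge2^{c-1}$ for every $c$. □

With two mappings, an elementary example gives the exact bound.

**Theorem 2.2.** *Let $N\ge2$ and $0<\alpha\le k<1$. There are self-mappings $T_0,\dots,T_{N-1}$ of $[-L,L]$, all of whose iterates are $k$-strict pseudocontractions, with $0$ as their only common fixed point, such that (1.3) with $x_0=1$ and $\alpha_n\equiv\alpha$ satisfies $|x_n|\ge1$ for all $n$.*

*Proof.* Put $T_0x=-L\min(x,1)$ for $x\ge0$ and $T_0x=-x/L$ for $x\le0$. Put $T_1x=-T_0(-x)$, and $T_i=I$ for $i\ge2$. Then $T_0^2x=\min(x,1)$ and $T_0^3=T_0$. All difference quotients of all iterates lie in $[-L,1]$, which is equivalent to (1.1).

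Let $b=(1-\alpha)L-\alpha\in[1,L]$. For odd $s$, the step with $T_0^s$ maps $[1,b]$ into $[-b,-1]$, and the step with $T_1^s$ maps this back into $[1,b]$. For even $s$, both steps preserve $[1,b]$. □

Let $a_N(k)$ be the infimum of the numbers $a\ge0$ for which the weak convergence in Theorem 1.1 remains valid when (1.4) is replaced by $a+\epsilon<\alpha_n<1-\epsilon$.

**Corollary 2.3.** *For every $k\in(0,1)$,*
$$10^{-14}k\le a_1(k)\le k,\qquad a_N(k)=k\quad(N\ge2).$$

*Proof.* The upper bounds follow from Theorem 1.1. The mappings in Theorems 2.1 and 2.2 satisfy all its hypotheses on the family, and an unbounded sequence cannot converge weakly. □

**Remark 2.4.** By Theorem 2.1, the lower bound in the weak convergence theorems of Kim and Xu [5] and Saluja [9, Theorem 2.1] cannot be replaced by any function that is $o(k)$ as $k\to0$. This remains so under the extra assumptions that $r_n=0$ and that all Picard sequences converge strongly to one fixed point. Adding identity mappings gives the same obstruction for commuting families of any size.

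**Remark 2.5.** For $N\ge2$, Theorem 2.2 shows that the bound $k$ is also exact in the compact and semi-compact results [9, Theorems 2.2 and 2.4].

**Remark 2.6.** The constant $10^{-14}$ has not been optimized, and we do not determine whether $a_1(k)=k$. Theorem 2.1 uses two control values and an unbounded, infinite-dimensional domain. It makes no assertion about one mapping with a constant control or on a compact set.
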